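# Kikuchi Free Energy, Message Passing and the Zeta Function of a Region Poset

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe-zeta formula of Watanabe and Fukumizu expresses the Hessian determinant of the Bethe free energy through a graph zeta function. We extend it to the Kikuchi free energy of an arbitrary cluster variation scheme, for marginally closed exponential families such as the multinomial and Gaussian ones. The new zeta function is an Euler product over certain cycles of regions. Its local factors are explicit products of cyclotomic polynomials, and the product is empty exactly when the clusters form a junction tree. We also replace their sufficient condition for positive definiteness by an exact formula for the Morse index, which is a strict improvement already in the Bethe case. As applications we obtain a positive definite region of the Kikuchi free energy, the exact correction to the Kikuchi approximation of a Gaussian partition function, and a single-loop message passing algorithm whose linearly stable fixed points are local minima.

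## 1. Introduction

Inference in a graphical model asks for the marginals and the normalization constant of a density that is a product of local terms. Exact computation is out of reach on most large graphs, so one often minimizes a tractable surrogate of the free energy. A basic choice is the *Bethe free energy*, whose stationary points are the fixed points of loopy belief propagation (LBP). The *cluster variation method* (Kikuchi, 1951; An, 1988) refines it by treating overlapping clusters of variables exactly. The resulting *Kikuchi free energy* underlies generalized belief propagation (Yedidia et al., 2005).

Neither function is convex in general, which makes their Hessians important. For the Bethe free energy $F$ of a factor graph $H$, Watanabe and Fukumizu (2009, 2011) proved the *Bethe-zeta formula*
$$\zeta_H(\boldsymbol u)^{-1}=\det(I-\mathcal M(\boldsymbol u))=\det(\nabla^2F)\prod_{\alpha}\det \mathrm{Var}_{b_\alpha}[\phi_\alpha]\prod_i(\det \mathrm{Var}_{b_i}[\phi_i])^{1-d_i}.\tag{1}$$
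Here $\zeta_H$ is a product over non-backtracking prime cycles and $\mathcal M(\boldsymbol u)$ is the weighted non-backtracking matrix. They also showed that $\nabla^2F$ is positive definite if $\mathcal M(\boldsymbol u)$ has no eigenvalue in $[1,\infty)$.

This connection has since been used for the asymptotics of graph covers (Mori and Tanaka, 2012). In spectral clustering of sparse random graphs, negative eigenvalues of the Hessian are matched with real eigenvalues of $\mathcal M(\boldsymbol u)$ above one (Saade et al., 2016). Watanabe (2026) bounds the Morse index of Gaussian LBP fixed points by a graph invariant. Beyond the Bethe approximation, the closest work we know is by Peltre (2023). He describes the singular beliefs of Kikuchi functionals by polynomial equations, and gives a loop expansion for graphs of binary variables. We know of no Euler product for general clusters.

This paper starts from the question of which cycles survive when overlapping clusters are treated exactly. We answer it by cutting a closed walk greedily into pieces that fit inside a region. The walk contributes precisely when cuttings begun at different points can fail to synchronize. This leads to the *Kikuchi-zeta formula* (Theorem 11), of which (1) is a special case.

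Our second main result (Theorem 14) computes the Morse index as the signature of an explicit quadratic form on the part of the spectrum lying in $(1,\infty)$. It gives a necessary and sufficient condition for positive definiteness. An example on eight vertices shows that the earlier condition is not necessary, and that an unsigned count of eigenvalues does not give the index.

Several tools are borrowed. The trace expansion follows Stark and Terras (1996). The greedy map is known in the theory of Nakayama algebras (Gustafson, 1985; Ringel, 2013), where our local factors appear as graded Cartan determinants (Shen and Wu, 2023). Signed counting of eigenvalues is the classical Krein signature method (Gohberg et al., 2005), which Mulas and Torres (2026) apply to the non-backtracking Laplacian.

Section 2 sets up region posets and the Kikuchi free energy. Section 3 defines the zeta function and gives its determinant formulas. Section 4 contains the main results. Sections 5 and 6 apply them to positive definiteness and stability, and Section 7 concludes. The remaining proofs are in the appendix.

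## 2. Preliminaries

We use a setting that contains both the cluster variation method and the Bethe approximation on any factor graph.

### 2.1 Region posets

**Definition 1.** A *region poset* is a finite poset $P$ with the following properties.

- **(R1)** If $i,j\le\alpha$, exactly one minimal common upper bound of $i$ and $j$ is $\le\alpha$.
- **(R2)** If $\alpha$ and $\beta$ have a common lower bound and a common upper bound, they have a least upper bound $\alpha\vee\beta$.

Its elements are called *regions*. The *counting numbers* $c_\alpha$ are the integers determined by
$$\sum_{\alpha\ge i}c_\alpha=1\qquad(i\in P).\tag{2}$$

Both Greek letters and $i,j$ denote regions.

**Example 1 (Cluster variation method).** Let $P$ be a family of nonempty subsets covering a finite set $V$, closed under nonempty intersections and ordered by inclusion. Regions with a common upper bound have a least one, so (R1) and (R2) hold. We call $P$ a *cluster poset*. Every choice of clusters generates one.

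**Example 2 (Bethe approximation).** For a hypergraph $H$, let $P_H$ consist of its vertices and hyperedges, with $i<\alpha$ when $i\in\alpha$. This is a region poset. Hyperedges have $c_\alpha=1$, and a vertex of degree $d_i$ has $c_i=1-d_i$.

### 2.2 Inference families and the Kikuchi free energy

Each region $\alpha$ carries a set of variables $x_\alpha$, increasing with $\alpha$, and a statistic $\phi_{\langle\alpha\rangle}(x_\alpha)\in\mathbb R^{r_\alpha}$, where $r_\alpha\ge0$. Let $\mathcal E_\alpha$ be the exponential family with sufficient statistic $\phi_\alpha=(\phi_{\langle i\rangle})_{i\le\alpha}$, relative to the product of the base measures of the variables. Its natural parameter ranges over the interior of the domain of the log partition function.

Following Watanabe and Fukumizu (2011), we call $\{\mathcal E_\alpha\}$ an *inference family* if two conditions hold:

- the covariance matrix of $\phi_\alpha$ is always invertible;
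- for $\beta\le\alpha$, the marginal on $x_\beta$ of a member of $\mathcal E_\alpha$ belongs to $\mathcal E_\beta$.

**Example 3.** On a cluster poset, assign each of the following functions to the smallest region containing its variables, whenever such a region exists. For the *multinomial* family, fix a reference state for each variable. Take the indicators $1[x_S=y]$, where $S\neq\emptyset$ and no coordinate of $y$ is a reference state. For the *Gaussian* family, take the monomials of degree one and two. The *zero-mean Gaussian* family uses only those of degree two.

Let $Y_\alpha$ be the set of expectation parameters of $\mathcal E_\alpha$, and let $\varphi_\alpha$ be the Legendre transform of its log partition function. If $b_\alpha$ has expectation parameter $\eta_\alpha$, then $\nabla\varphi_\alpha(\eta_\alpha)$ is its natural parameter and $\nabla^2\varphi_\alpha(\eta_\alpha)=\mathrm{Var}_{b_\alpha}[\phi_\alpha]^{-1}$.

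**Definition 2.** Let $L$ be the set of $\eta=(\eta_{\langle i\rangle})_{i\in P}$ with $\eta_\alpha:=(\eta_{\langle i\rangle})_{i\le\alpha}\in Y_\alpha$ for all $\alpha$. The *Kikuchi free energy* of the model $p\propto\exp\sum_i\langle\bar\theta_{\langle i\rangle},\phi_{\langle i\rangle}\rangle$ is
$$F(\eta)=-\langle\bar\theta,\eta\rangle+\sum_{\alpha\in P}c_\alpha\varphi_\alpha(\eta_\alpha),\qquad \eta\in L.$$

By marginal closedness, a point of $L$ is a family of *pseudomarginals* $b_\alpha\in\mathcal E_\alpha$ such that $b_\beta$ is the marginal of $b_\alpha$ whenever $\beta\le\alpha$. On $P_H$, the function $F$ is the Bethe free energy.

## 3. Zeta function of a region poset

The results of this section are combinatorial and algebraic. They involve only $P$, the integers $r_i$, and a set of matrix weights.

### 3.1 Definition of the zeta function

A *step* $s$ consists of two incomparable regions, its origin $o(s)$ and terminus $t(s)$, together with a minimal common upper bound $\gamma(s)$, its *label*. A *walk* is a sequence $w=(s_1,\dots,s_n)$ with $t(s_k)=o(s_{k+1})$. It is *closed* if also $t(s_n)=o(s_1)$.

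A walk is *local* if its labels have a common upper bound. By (R2) and induction, they then have a least one, denoted by $\sigma(w)$.

Let $w$ be a closed walk of length $n$ that is not local. Extend it periodically to $(s_k)_{k\in\mathbb Z}$, and define the *greedy map*
$$f(k)=\min\{l>k:\ (s_{k+1},\dots,s_l)\text{ is not local}\}.$$
This map is nondecreasing, and $f(k+n)=f(k)+n$. The set $\Omega=\bigcap_{m\ge1}f^m(\mathbb Z)$ is the preimage of the set of periodic points of the induced map on $\mathbb Z/n\mathbb Z$. Hence $f$ is an increasing bijection of $\Omega$. Writing $\Omega=\{\dots<k_0<k_1<\cdots\}$, we obtain positive integers $h$ and $N$ with
$$f(k_m)=k_{m+h},\qquad k_m+n=k_{m+N}\qquad(m\in\mathbb Z).\tag{3}$$
Thus $h$ is the number of greedy cuttings that extend forever in both directions.

We call $w$ a *closed geodesic* if it is not local and $h\ge2$. A closed walk is *primitive* if it is not a repetition of a shorter one. A *prime cycle* is a class of primitive closed geodesics under cyclic permutation. For a prime cycle $\mathfrak p$, put
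$$\Phi_{\mathfrak p}(x)=\frac{(1-x^{h/g})^{g}}{1-x},\qquad g=\gcd(h,N).$$
This is a polynomial of degree $h-1$ whose zeros are roots of unity.

**Definition 3.** Give each step $s$ an $r_{t(s)}\times r_{o(s)}$ matrix $u_s$, and put $\pi(w)=u_{s_n}\cdots u_{s_1}$. The *zeta function* of $P$ is the product over prime cycles
$$\zeta_P(\boldsymbol u)=\prod_{\mathfrak p}\frac1{\det\Phi_{\mathfrak p}\big((-1)^{|\mathfrak p|}\pi(\mathfrak p)\big)}.$$

As for graphs, the product converges for small weights and is continued by a determinant formula.

To state that formula, we let a step $s$ from $i$ to $j$ act as a map $\tau_s:P_{\ge i}\to P_{\ge j}$:
$$\tau_s(\alpha)=\begin{cases}\alpha\vee\gamma(s)&\text{if }\alpha\text{ and }\gamma(s)\text{ have a common upper bound},\\ j&\text{otherwise}.\end{cases}$$
In the second case we say that a *reset* occurs. For a closed walk $w$, let $\mathrm{fix}(w)$ be the number of fixed points of $\tau_{s_n}\circ\dots\circ\tau_{s_1}$.

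**Lemma 4.** *Let $w$ be a closed walk.*

1. *If $w$ is local, the fixed points are the regions $\alpha\ge\sigma(w)$, and none of them is reset along $w$.*
2. *If $w$ is not local, its $d$-fold repetition satisfies $\mathrm{fix}(w^d)=h$ when $h\mid dN$, and $\mathrm{fix}(w^d)=0$ otherwise. Each fixed point is reset somewhere along $w^d$.*

The *message space* is $\mathfrak X=\bigoplus_{i<\alpha}\mathbb C^{r_i}$. We write $m_{\alpha\to i}$ for the components of $m\in\mathfrak X$, and $e_{\alpha\to i}\otimes x$ for the vector whose only component is $m_{\alpha\to i}=x$. With the convention $e_{j\to j}=0$, define
$$\mathcal M(\boldsymbol u)(e_{\alpha\to i}\otimes x)=\sum_{s:\,o(s)=i}\big(e_{\gamma(s)\to t(s)}-e_{\tau_s(\alpha)\to t(s)}\big)\otimes u_sx.\tag{4}$$

For each region $\alpha$, let $U_\alpha$ be the matrix on $\bigoplus_{i\le\alpha}\mathbb C^{r_i}$ obtained from the identity by placing $u_s$ in the block $(t(s),o(s))$, for every step with $\gamma(s)\le\alpha$.

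**Theorem 5 (First determinant formula).**
$$\det(I-\mathcal M(\boldsymbol u))=\zeta_P(\boldsymbol u)^{-1}\prod_{\alpha\in P}(\det U_\alpha)^{1-c_\alpha}.$$

Both results are proved in the appendix. In particular, $\zeta_P^{-1}$ continues to a rational function, regular wherever all $U_\alpha$ are invertible. No counting number occurs in the definition of $\zeta_P$ or of $\mathcal M(\boldsymbol u)$.

### 3.2 Determinant formula of Ihara-Bass type

Let $\mathcal T_\alpha$ be the coordinate projection from $\bigoplus_{i\in P}\mathbb C^{r_i}$ to $\bigoplus_{i\le\alpha}\mathbb C^{r_i}$. Put $\mathfrak Y=\bigoplus_\alpha\bigoplus_{i\le\alpha}\mathbb C^{r_i}$, with components $\theta_{\alpha:i}$, and define
$$\mathcal Tx=(\mathcal T_\alpha x)_\alpha,\qquad \mathcal S\theta=\sum_\alpha c_\alpha\mathcal T_\alpha^{\top}\theta_\alpha,\qquad \mathbf U=\bigoplus_\alpha U_\alpha .$$
Eq. (2) says that $\mathcal{ST}=I$. Hence $\Pi=I-\mathcal{TS}$ is the projection onto $\mathfrak N=\ker\mathcal S$ along $\operatorname{im}\mathcal T$. Define $\mathcal Y,\mathcal Z:\mathfrak X\to\mathfrak Y$ by
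$$(\mathcal Ym)_{\alpha:i}=\sum_{i<\beta\le\alpha}m_{\beta\to i},\qquad(\mathcal Zm)_{\alpha:i}=\sum_{\beta>i,\ \beta\not\le\alpha}m_{\beta\to i}.$$

**Lemma 6.** *We have $\mathcal Z=-\Pi\mathcal Y$. The map $\mathcal Z$ is an isomorphism onto $\mathfrak N$, and*
$$\mathcal Z(I-\mathcal M(\boldsymbol u))=\Pi\mathbf U\mathcal Z .$$

The proof is in the appendix.

**Theorem 7 (Determinant formula of Ihara-Bass type).** *Suppose that all $U_\alpha$ are invertible, and put $\mathcal W=\sum_\alpha c_\alpha\mathcal T_\alpha^\top U_\alpha^{-1}\mathcal T_\alpha$. Then*
$$\zeta_P(\boldsymbol u)^{-1}=\det\mathcal W\prod_{\alpha\in P}(\det U_\alpha)^{c_\alpha},\qquad \dim\ker\mathcal W=\dim\ker(I-\mathcal M(\boldsymbol u)).$$

**Proof.** Write operators in blocks with respect to $\mathfrak Y=\mathfrak N\oplus\operatorname{im}\mathcal T$. By Lemma 6, the first diagonal block of $\mathbf U$ is similar to $I-\mathcal M(\boldsymbol u)$. The second diagonal block of $\mathbf U^{-1}$ is similar to $\mathcal S\mathbf U^{-1}\mathcal T=\mathcal W$. Jacobi's identity for complementary minors gives
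$$\det(I-\mathcal M(\boldsymbol u))=\det\mathbf U\,\det\mathcal W,$$
and Theorem 5 yields the formula. Finally, the kernel of $\Pi\mathbf U$ on $\mathfrak N$ consists of the vectors $\mathbf U^{-1}\mathcal Tx$ with $\mathcal Wx=0$. ∎

### 3.3 Hypergraphs and junction trees

The next two propositions, proved in the appendix, relate the definitions to familiar cases.

**Proposition 8.** *On $P_H$, a closed walk is a geodesic if and only if cyclically consecutive labels are distinct. Each prime cycle contributes $\det(I-\pi(\mathfrak p))^{-1}$. Thus $\zeta_{P_H}=\zeta_H$, and (4) is the non-backtracking matrix in (1).*

A *junction tree* of a cluster poset is a tree on the maximal regions in which the nodes containing any given variable form a subtree.

**Proposition 9.** *A cluster poset has no closed geodesic if and only if it has a junction tree.*

**Example 4.** Let $P$ consist of the proper nonempty subsets of $\{1,2,3,4\}$. Take $r_i=1$ for singletons, $r_i=0$ otherwise, and $u_s=z$ between singletons. Theorem 7 gives
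$$\zeta_P^{-1}=\frac{(1+2z^2)(1+3z+2z^2-2z^3)^3}{(1-z)(1+z)^{10}}=1+6z^4-24z^5+O(z^6).$$
The Euler product explains these coefficients. The six cycles of type $(1,2,3,4)$ have $h=3$ and $N=4$, and each contributes $1+z^4+z^8$. The 24 cycles of type $(1,2,1,3,4)$ have $h=2$ and $N=3$, and each contributes $1-z^5$. So factors of higher degree occur, and a geodesic may contain a backtrack.

### 3.4 Signature formula

We call real weights *symmetric* if there are positive definite matrices $D_{\langle i\rangle}$ such that $D_\alpha U_\alpha$ is symmetric positive definite for every $\alpha$. Here $D_\alpha=\mathrm{diag}(D_{\langle i\rangle})_{i\le\alpha}$. With $D=\mathrm{diag}(D_{\langle i\rangle})_{i\in P}$, the matrix
$$K=\mathcal WD^{-1}=\sum_\alpha c_\alpha\mathcal T_\alpha^\top(D_\alpha U_\alpha)^{-1}\mathcal T_\alpha$$
is symmetric. From now on all vector spaces are real. Define a symmetric form on $\mathfrak X$ by
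$$[m,m']=\sum_{i\in P}\ \sum_{\substack{\alpha,\beta>i\\ \text{no common upper bound}}}m_{\alpha\to i}^\top D_{\langle i\rangle}m'_{\beta\to i}.\tag{5}$$

Let $\mathfrak X_{>1}$ be the sum of the generalized eigenspaces of $\mathcal M(\boldsymbol u)$ for its eigenvalues in $(1,\infty)$. For a possibly degenerate symmetric form, $n_\pm$ denote the numbers of positive and negative eigenvalues, and $\operatorname{sig}=n_+-n_-$.

**Theorem 10.** *For symmetric weights, $\mathcal M(\boldsymbol u)$ is self-adjoint for the form (5), and $n_-(K)\le\dim\mathfrak X_{>1}$. If $1\notin\mathrm{Spec}(\mathcal M(\boldsymbol u))$, then*
$$n_-(K)=\operatorname{sig}\big([\cdot,\cdot]\big|_{\mathfrak X_{>1}}\big).$$

**Proof.** Write $\mathcal M=\mathcal M(\boldsymbol u)$ and $r=\sum_ir_i$. On $\mathfrak Y$ consider the symmetric forms
$$B(\theta,\theta')=\sum_\alpha c_\alpha\theta_\alpha^\top D_\alpha\theta'_\alpha,\qquad C(\theta,\theta')=B(\theta,\mathbf U\theta').$$
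They have the same signature, because $D_\alpha$ and $D_\alpha U_\alpha$ are positive definite. Moreover
$$B(\theta,\mathcal Tx)=C(\theta,\mathbf U^{-1}\mathcal Tx)=(\mathcal S\theta)^\top Dx.\tag{6}$$

By (6) and $\mathcal Z=-\Pi\mathcal Y$,
$$B(\mathcal Zm,\mathcal Zm')=B(\mathcal Ym,\mathcal Ym')-(\mathcal{SY}m)^\top D\,\mathcal{SY}m'.$$
Consider the coefficient of $m_{\alpha\to i}^\top D_{\langle i\rangle}m'_{\beta\to i}$. In the first term it is $\sum_{\delta\ge\alpha,\beta}c_\delta$. By (R2) and (2), this is one if $\alpha,\beta$ have a common upper bound and zero otherwise. In the subtracted term it is always one. Together with Lemma 6, this gives
$$B(\mathcal Zm,\mathcal Zm')=-[m,m'],\qquad C(\mathcal Zm,\mathcal Zm')=-[m,(I-\mathcal M)m'].\tag{7}$$
Hence $\mathcal M$ is self-adjoint.

Assume $1\notin\mathrm{Spec}(\mathcal M)$, so that $\mathcal W$ is invertible. By (6), the decomposition $\mathfrak Y=\mathfrak N\oplus\operatorname{im}\mathcal T$ is $B$-orthogonal, and $B$ is positive definite on the second summand. Likewise $\mathfrak Y=\mathfrak N\oplus\operatorname{im}\mathbf U^{-1}\mathcal T$ is $C$-orthogonal, and
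$$C(\mathbf U^{-1}\mathcal Tx,\mathbf U^{-1}\mathcal Tx)=(Dx)^\top K(Dx).$$
Therefore $\operatorname{sig}B|_{\mathfrak N}+r=\operatorname{sig}C|_{\mathfrak N}+r-2n_-(K)$. By (7),
$$2n_-(K)=\operatorname{sig}[\cdot,\cdot]-\operatorname{sig}[\cdot,(I-\mathcal M)\,\cdot].\tag{8}$$

The spectral projection onto $\mathfrak X_{>1}$ is a real polynomial in $\mathcal M$. Hence its kernel $\mathfrak X'$ is orthogonal to $\mathfrak X_{>1}$ for both forms in (8). Along a continuous path of invertible self-adjoint operators $X_z$, $0\le z\le1$, the form $[\cdot,X_z\,\cdot]$ has constant rank, and so constant signature.

On $\mathfrak X'$ take $X_z=I-z\mathcal M$. This shows that $\mathfrak X'$ contributes zero to (8). On $\mathfrak X_{>1}$ take $X_z=(1-z)I+z(\mathcal M-I)$. This shows that $\mathfrak X_{>1}$ contributes twice its signature, which proves the formula.

For the inequality, apply the formula to the symmetric weights $z\boldsymbol u$ with $z<1$ close to one. Then $1\notin\mathrm{Spec}(z\mathcal M)$, the space $\mathfrak X_{>1}$ does not grow, and the negative eigenvalues of $K$ stay negative. ∎

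## 4. Main theoretical results

We now derive weights from the pseudomarginals and apply the results of Section 3 to $\nabla^2F$.

### 4.1 Kikuchi-zeta formula

Fix $\eta\in L$. For each region $i$, put $\phi_{<i}=(\phi_{\langle j\rangle})_{j<i}$, and remove from $\phi_{\langle i\rangle}$ its linear regression on these statistics:
$$\tilde\phi_{\langle i\rangle}=\phi_{\langle i\rangle}-\mathrm{Cov}_{b_i}[\phi_{\langle i\rangle},\phi_{<i}]\,\mathrm{Var}_{b_i}[\phi_{<i}]^{-1}\phi_{<i},\qquad D_{\langle i\rangle}=\mathrm{Var}_{b_i}[\tilde\phi_{\langle i\rangle}].\tag{9}$$
For a step $s$ from $i$ to $j$, set
$$u_s=D_{\langle j\rangle}^{-1}\,\mathrm{Cov}_{b_{\gamma(s)}}[\tilde\phi_{\langle j\rangle},\tilde\phi_{\langle i\rangle}].\tag{10}$$

**Theorem 11 (Kikuchi-zeta formula).** *For every region poset, every inference family on it, and every $\eta\in L$, the weights (10) satisfy*
$$\zeta_P(\boldsymbol u)^{-1}=\det(\nabla^2F)\prod_{\alpha\in P}\big(\det\mathrm{Var}_{b_\alpha}[\phi_\alpha]\big)^{c_\alpha}.$$

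**Proof.** Write (9) as $\tilde\phi=R\phi$. The matrix $R$ has identity diagonal blocks, and its block $(i,j)$ vanishes unless $j\le i$. Its restriction $R_\alpha$ to the regions $\le\alpha$ therefore satisfies $R_\alpha\mathcal T_\alpha=\mathcal T_\alpha R$, and $\det R=\det R_\alpha=1$.

Let $i,j\le\alpha$ be distinct. If they are comparable, $\tilde\phi_{\langle i\rangle}$ and $\tilde\phi_{\langle j\rangle}$ are uncorrelated under $b_\alpha$, by (9) and consistency. Otherwise (R1) gives exactly one step $s$ from $i$ to $j$ with $\gamma(s)\le\alpha$, and their covariance can be computed under $b_{\gamma(s)}$. Thus
$$R_\alpha\mathrm{Var}_{b_\alpha}[\phi_\alpha]R_\alpha^\top=D_\alpha U_\alpha.\tag{11}$$
In particular the weights are symmetric, and
$$\nabla^2F=\sum_\alpha c_\alpha\mathcal T_\alpha^\top\mathrm{Var}_{b_\alpha}[\phi_\alpha]^{-1}\mathcal T_\alpha=R^\top KR.\tag{12}$$
The right-hand side of the theorem therefore equals
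$$\det\mathcal W\,(\det D)^{-1}\prod_\alpha(\det D_\alpha\det U_\alpha)^{c_\alpha}.$$
By (2), $\prod_\alpha(\det D_\alpha)^{c_\alpha}=\det D$. Theorem 7 completes the proof. ∎

On $P_H$, steps join vertices, where (9) changes nothing. The weights (10) are then those of Watanabe and Fukumizu (2011), and the product in Theorem 5 equals one. By Proposition 8, we recover (1).

#### Case 1: Multinomial inference family

The statistics of Example 3 are a unitriangular transform of the indicators of all configurations except the reference one. Their covariance determinant is thus $\prod_{x_\alpha}b_\alpha(x_\alpha)$.

**Corollary 12.** *For positive multinomial pseudomarginals on a cluster poset,*
$$\zeta_P(\boldsymbol u)^{-1}=\det(\nabla^2F)\prod_{\alpha\in P}\prod_{x_\alpha}b_\alpha(x_\alpha)^{c_\alpha}.$$

#### Case 2: Zero-mean Gaussian inference family

Here the same zeta function also measures the error of the approximation. Let $P$ be a cluster poset on $V$, and let $Z=\int\exp(-\frac12x^\top Jx)\,dx$. Assume that $J$ is positive definite and that $J_{vv'}=0$ unless $v,v'$ lie in a common region. Let $x_{\langle i\rangle}$ be the vector of variables whose smallest region is $i$.

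**Corollary 13.** *At any stationary point $\eta$ of $F$,*
$$Z=e^{-F(\eta)}\,\zeta_P(\boldsymbol u')^{1/2},$$
*where $\boldsymbol u'$ is given by (9) and (10) with $x_{\langle i\rangle}$ in place of $\phi_{\langle i\rangle}$.*

**Proof.** Let $\Sigma_\alpha$ be the covariance of $x_\alpha$ under $b_\alpha$. Then
$$F=\tfrac12\sum_{v,v'} J_{vv'}\Sigma_{vv'}-\tfrac12\sum_\alpha c_\alpha\log\det(2\pi e\Sigma_\alpha).$$
Stationarity means $J=\sum_\alpha c_\alpha\mathcal T_\alpha^\top\Sigma_\alpha^{-1}\mathcal T_\alpha$, where $\mathcal T_\alpha$ now restricts $x$ to $x_\alpha$. The first term of $F$ is then $\frac12\sum_\alpha c_\alpha|\alpha|=|V|/2$. Since $Z=(2\pi)^{|V|/2}(\det J)^{-1/2}$, we get
$$(Ze^{F})^{-2}=\det J\prod_\alpha(\det\Sigma_\alpha)^{c_\alpha}.$$
The computation in the proof of Theorem 11 uses only that the covariance matrices are positive definite and consistent. Applied to the $\Sigma_\alpha$, it identifies this quantity with $\zeta_P(\boldsymbol u')^{-1}$. ∎

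For pairwise Gaussian LBP, a correction by non-backtracking orbits is due to Johnson et al. (2009).

### 4.2 Morse index and positive definiteness condition

**Theorem 14.** *Let $\eta\in L$, and let $\boldsymbol u$ be given by (10).*

1. *We have $\dim\ker\nabla^2F=\dim\ker(I-\mathcal M(\boldsymbol u))$ and $n_-(\nabla^2F)\le\dim\mathfrak X_{>1}$.*
2. *If $1\notin\mathrm{Spec}(\mathcal M(\boldsymbol u))$, then $n_-(\nabla^2F)$ equals the signature of the form (5) on $\mathfrak X_{>1}$.*
3. *$\nabla^2F$ is positive definite if and only if $1\notin\mathrm{Spec}(\mathcal M(\boldsymbol u))$ and this signature is zero.*

**Proof.** By (12), $\nabla^2F$ is congruent to $K=\mathcal WD^{-1}$. Statements 1 and 2 follow from Theorems 7 and 10, and they imply statement 3. ∎

The positive definiteness theorem of Watanabe and Fukumizu (2011) is the case $P=P_H$, $\mathfrak X_{>1}=0$. The following example shows that Theorem 14 is strictly stronger even on ordinary graphs.

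**Example 5.** On the complete graph with eight vertices, let $A_{ij}=-1$ on a perfect matching and $A_{ij}=1$ on the other edges. For $x_i=\pm1$ and $0<z<1$, take $b_{ij}=(1+zA_{ij}x_ix_j)/4$. The weights are $zA_{ij}$, and the vertex block of $\mathcal W$ is $((1+6z^2)I-zA)/(1-z^2)$. The eigenvalues of $A$ are $5,-3,1$, with multiplicities $1,3,4$. Hence
$$\det(I-\mathcal M(\boldsymbol u))=(1-z^2)^{20}(1-2z)(1-3z)(1+3z+6z^2)^3(1-z+6z^2)^4.$$

For $z>1/2$ the Hessian is positive definite, although $\mathcal M(\boldsymbol u)$ has the real eigenvalues $3z$ and $2z$ above one. Their eigenvectors equal $1$ on the positive edges, and $-2$ and $-3$ respectively on the matching. They give $[m,m]=48$ and $-48$, so the signature is zero.

## 5. Analysis of positive definiteness

The Euler product shows that only geodesics can destroy positive definiteness. We first compute their growth rate.

Form a directed graph whose nodes are the pairs $(i,\{\alpha,\beta\})$ with $\alpha\ne\beta$ in $P_{\ge i}$. Each step $s$ with $o(s)=i$ and $\tau_s(\alpha)\ne\tau_s(\beta)$ gives an arc to $(t(s),\{\tau_s(\alpha),\tau_s(\beta)\})$. Keep the strongly connected components that contain an arc along which a reset occurs. Let $\kappa$ be the largest Perron-Frobenius eigenvalue of these components, or zero if there are none.

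**Proposition 15.** *If $G_n$ is the number of closed geodesics of length $n$, then $\limsup_nG_n^{1/n}=\kappa$.*

**Proof.** Let $w$ be a closed geodesic. By Lemma 4, $w^h$ has two distinct fixed points, and they undergo resets. So $w^h$ lifts to a closed walk in a kept component, and $w$ lifts to a walk there. This proves the upper bound.

Conversely, fix an arc with a reset in a kept component. A closed walk starting with this arc is determined by its sequence of steps $w$. The walk $w^2$ has two fixed points, one of which is reset, so $w$ is a geodesic by Lemma 4. The number of such closed walks has upper growth rate equal to the Perron-Frobenius eigenvalue of the component. ∎

**Corollary 16 (Positive definite region).** *Suppose that at $\eta\in L$ every correlation matrix $D_{\langle t(s)\rangle}^{1/2}u_sD_{\langle o(s)\rangle}^{-1/2}$ has largest singular value less than $\kappa^{-1}$. Then $\nabla^2F(\eta)$ is positive definite.*

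**Proof.** Let $\varepsilon<\kappa^{-1}$ bound these singular values, and put $r=\sum_ir_i$. Then $|\operatorname{tr}\pi(w)|\le r\varepsilon^n$ for closed walks of length $n$. By Eq. (15) in the appendix, $\log\zeta_P(z\boldsymbol u)=\sum_na_nz^n/n$ with $|a_n|\le|P|\,rG_n\varepsilon^n$. This series has radius of convergence greater than one.

For $z\in[0,1]$, Eq. (11) shows that $(1-z)I+zU_\alpha$ has positive determinant. By Theorem 5 and analytic continuation along this interval, $\det(I-z\mathcal M(\boldsymbol u))\neq0$ there. So $\mathcal M(\boldsymbol u)$ has no eigenvalue in $[1,\infty)$, and Theorem 14 applies. ∎

On $P_H$ this is the region found by Watanabe and Fukumizu (2011). For a junction tree, $\kappa=0$ and the region is all of $L$.

## 6. Analysis of stability of message passing

In the Bethe case, $\mathcal M(\boldsymbol u)$ is also the linearization of LBP. We give a local update that plays this role on every region poset.

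### 6.1 The update as a dynamical system

A *state* is a family of beliefs $b_\alpha\in\mathcal E_\alpha$, not necessarily consistent, whose natural parameters satisfy $\mathcal S\theta=\bar\theta$. By Lemma 6, there are unique messages $m$ with
$$\theta_{\alpha:i}=\bar\theta_{\langle i\rangle}+\sum_{\beta>i,\ \beta\not\le\alpha}m_{\beta\to i}.$$
Messages from all ancestors, combined with moment matching, were used for the cluster variation method by Domínguez et al. (2017).

Compute $\tilde\phi_{\langle i\rangle}$ and $D_{\langle i\rangle}$ from the current $b_i$ by (9). Define the update $T$ by
$$b_\alpha^{\rm new}\propto b_\alpha\exp\sum_{i\le\alpha}\Big\langle D_{\langle i\rangle}^{-1}\Big(\sum_{\beta\ge i}c_\beta\mathrm E_{b_\beta}[\tilde\phi_{\langle i\rangle}]-\mathrm E_{b_\alpha}[\tilde\phi_{\langle i\rangle}]\Big),\ \tilde\phi_{\langle i\rangle}\Big\rangle.\tag{13}$$
It is defined everywhere for multinomial families, and near every consistent state in general.

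**Theorem 17.** *The update maps states to states. Its fixed points are the stationary points of $F$. At a fixed point, its derivative $T'$ is similar to $\mathcal M(\boldsymbol u)$.*

**Proof.** Put $\mathbf R=\bigoplus R_\alpha$, $\mathbf D=\bigoplus D_\alpha$ and $\Lambda(\theta)=(\mathrm E_{b_\alpha}[\phi_\alpha])_\alpha$. Then (13) reads
$$T(\theta)=\theta-\mathbf R^\top\mathbf D^{-1}\Pi\mathbf R\Lambda(\theta).$$
We have $\mathbf R\mathcal T=\mathcal TR$ and $\mathcal S\mathbf R^\top=R^\top\mathcal S$, and $\mathbf D$ commutes with $\Pi$. Hence $\mathcal ST(\theta)=\mathcal S\theta$.

A state is fixed exactly when $\Lambda(\theta)=\mathcal T\eta$ for some $\eta$, that is, when the beliefs are consistent. For consistent beliefs, $\nabla F(\eta)=\mathcal S\theta-\bar\theta$. This proves the second claim.

Since $\Pi\mathbf R\mathcal T=0$ at every state, the variation of $\mathbf R$ and $\mathbf D$ does not contribute to the derivative at a fixed point. Using (11), we get $T'\mathbf R^\top=\mathbf R^\top(I-\Pi\mathbf U)$ on $\mathfrak N$. As $\mathbf R^\top$ is an automorphism of $\mathfrak N$, Lemma 6 gives the last claim. ∎

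### 6.2 Spectral conditions

Let $T_\epsilon=(1-\epsilon)T+\epsilon I$, with $0\le\epsilon<1$, be the damped update.

**Theorem 18.** *At a fixed point, the following hold for every $\epsilon$.*

1. *If $T_\epsilon'$ has spectral radius less than one, the point is a strict local minimum of the Kikuchi free energy.*
2. *$T_\epsilon'$ has at least $n_-(\nabla^2F)$ real eigenvalues greater than one, counted with multiplicity.*

**Proof.** The map $\lambda\mapsto(1-\epsilon)\lambda+\epsilon$ fixes $1$ and preserves $(1,\infty)$. Both statements now follow from Theorems 14 and 17. ∎

On $P_H$, the update (13) has the same fixed point beliefs as LBP and, up to similarity, the same linearization. Theorem 18 makes no claim about other forms of generalized belief propagation.

## 7. Summary and discussions

The link between free energy, zeta function and message passing extends to every cluster variation scheme. Non-backtracking cycles are replaced by cycles with at least two persistent greedy cuttings, and trees are replaced by junction trees. Linear Euler factors become products of cyclotomic polynomials. The operator $\mathcal M(\boldsymbol u)$ and the form (5) determine the Morse index at every nondegenerate point.

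### 7.1 Path forward

The description of the Euler factors uses (R1), (R2) and (2). Other region graphs and reweighted counting numbers are not covered. We do not know whether the radius $\kappa^{-1}$ in Corollary 16 is optimal for general clusters, since geodesics contribute with both signs. The global behavior of the update (13) also remains to be studied.

## Appendix A. Detailed proofs

**Proof of Lemma 4.** Extend $w$ periodically. A *run* is a sequence $(\alpha_k)_{k\in\mathbb Z}$ with $\alpha_k=\tau_{s_k}(\alpha_{k-1})$. The fixed points for $w^d$ correspond bijectively to the runs that have $dn$ as a period. A periodic run without resets is nondecreasing, hence constant, and its value bounds all labels.

Suppose that $w$ is local. After a reset at time $k$, we have $\alpha_k=t(s_k)\le\sigma(w)$. By induction, all later terms are $\le\sigma(w)$ and no further reset occurs. So a periodic run has no reset, and it is a constant $\alpha\ge\sigma(w)$. Conversely, every such constant is a run.

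Suppose that $w$ is not local. Then every periodic run has resets. After a reset at time $k$, induction gives $\alpha_l=\sigma(s_{k+1},\dots,s_l)$ for $k<l<f(k)$, and the next reset occurs at $f(k)$. The reset times thus form a two-sided orbit of $f$, which lies in $\Omega$. Conversely, each such orbit defines exactly one run.

By (3), there are $h$ orbits, indexed by $m$ modulo $h$. Translation by $dn$ adds $dN$ to this index. It therefore preserves all the orbits if $h\mid dN$, and none otherwise. ∎

**Proof of Theorem 5.** Identify $e_{\alpha\to i}$ with the function $1_{\{\alpha\}}-1_{\{i\}}$ on $P_{\ge i}$. For $\alpha>i$ these form a basis of the functions with sum zero. Since $\tau_s(o(s))=\gamma(s)$, Eq. (4) says that
$$\mathcal M(\boldsymbol u)=-\sum_s(\tau_s)_*\otimes u_s,$$
where $(\tau_s)_*$ is the push-forward. For a self-map of a finite set, the trace of the push-forward on functions with sum zero is the number of fixed points minus one. Hence
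$$\operatorname{tr}\mathcal M(\boldsymbol u)^n=(-1)^n\sum_{w\text{ closed},\,|w|=n}(\mathrm{fix}(w)-1)\operatorname{tr}\pi(w).\tag{14}$$

For local $w$, Lemma 4 and (2) give $\mathrm{fix}(w)-1=\sum_{\alpha\ge\sigma(w)}(1-c_\alpha)$. The local walks therefore contribute $\sum_\alpha(1-c_\alpha)\operatorname{tr}(I-U_\alpha)^n$ to (14). Nonlocal walks with $h=1$ contribute nothing. Let $a_n$ be the remaining part of (14), the sum over closed geodesics.

Every closed geodesic is a repetition of a unique primitive one, and a prime cycle $\mathfrak p$ has $|\mathfrak p|$ representatives. Moreover, $h\mid dN$ is equivalent to $(h/g)\mid d$. So Lemma 4 gives
$$\sum_{d\ge1}\frac{\mathrm{fix}(\mathfrak p^d)-1}{d}x^d=-g\log(1-x^{h/g})+\log(1-x)=-\log\Phi_{\mathfrak p}(x).$$
Consequently
$$\sum_{n\ge1}\frac{a_n}{n}=-\sum_{\mathfrak p}\operatorname{tr}\log\Phi_{\mathfrak p}\big((-1)^{|\mathfrak p|}\pi(\mathfrak p)\big)=\log\zeta_P(\boldsymbol u).\tag{15}$$
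All sums converge absolutely for small weights, because $\mathrm{fix}(w)\le|P|$ and the number of walks grows at most exponentially. Dividing (14) by $n$ and summing, we obtain
$$-\log\det(I-\mathcal M(\boldsymbol u))=-\sum_\alpha(1-c_\alpha)\log\det U_\alpha+\log\zeta_P(\boldsymbol u).\qquad∎$$

**Proof of Lemma 6.** By (2), $(\mathcal{SY}m)_i=\sum_{\beta>i}m_{\beta\to i}$. Hence $\mathcal Z=\mathcal{TSY}-\mathcal Y=-\Pi\mathcal Y$, and its image lies in $\mathfrak N$.

The map $\mathcal Y$ is injective by triangularity, and $(\mathcal Ym)_{\alpha:i}=(\mathcal Zm)_{i:i}-(\mathcal Zm)_{\alpha:i}$. So $\mathcal Z$ is injective. It is onto $\mathfrak N$, because $\dim\mathfrak N=\dim\mathfrak Y-\sum_ir_i=\dim\mathfrak X$.

For $m=e_{\alpha\to i}\otimes x$, Eq. (4) gives
$$(\mathcal Y\mathcal M(\boldsymbol u)m)_{\delta:j}=\sum_{s:\,o(s)=i,\ t(s)=j}\big(1[\gamma(s)\le\delta]-1[\gamma(s)\le\delta,\ \alpha\le\delta]\big)u_sx=((\mathbf U-I)\mathcal Zm)_{\delta:j}.$$
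This includes the case of a reset, where both $e_{j\to j}$ and the second indicator vanish. Applying $-\Pi$ yields $\mathcal Z\mathcal M(\boldsymbol u)=\mathcal Z-\Pi\mathbf U\mathcal Z$. ∎

**Proof of Proposition 8.** A step of $P_H$ joins two distinct vertices and is labelled by a hyperedge containing both. A walk is local exactly when its labels $\gamma_k=\gamma(s_k)$ are all equal.

If consecutive labels always differ, then $f(k)=k+2$, so $h=2$ and $N=n$. Thus $\Phi_{\mathfrak p}(x)=1-(-1)^nx$, which gives the stated factor.

Any other nonlocal closed walk has an index $l$ with $\gamma_{l-2}=\gamma_{l-1}\ne\gamma_l$. Then $f(l-2)=l$, and $l-1$ is not a value of $f$. In a two-sided orbit, the last element $k<l$ satisfies $k\le l-2$, so $f(k)=l$ by monotonicity. All such orbits pass through $l$, and hence $h=1$.

Finally, the term of (4) for a step $s$ vanishes if $\gamma(s)=\alpha$, and equals $e_{\gamma(s)\to t(s)}\otimes u_sx$ otherwise. This is the non-backtracking matrix. ∎

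**Proof of Proposition 9.** Put $i_k=t(s_k)$. In a cluster poset, $(s_{k+1},\dots,s_l)$ is local exactly when $i_k,\dots,i_l$ lie in one maximal region.

Suppose that there is a junction tree and a closed geodesic. Let $S_m$ be the subtree of nodes containing every $i_k$ with $k_m\le k<k_{m+1}$. By (3), any $h$ consecutive subtrees $S_m$ have a common node, and no $h+1$ consecutive ones do.

Root the tree, and choose $m$ so that the top node $\nu$ of $S_m$ is as deep as possible. Every $S_{m'}$ that meets $S_m$ then contains $\nu$. Since $h\ge2$, this applies to all of $S_{m-1},\dots,S_{m+h-1}$, a contradiction.

Conversely, join two variables when they lie in a common region. A junction tree exists if and only if this graph is chordal and each of its cliques lies in a region (Beeri et al., 1983). If there is no junction tree, take a chordless cycle of length at least four, or a minimal clique lying in no region. In either case we get a cyclic sequence of variables $(v_k)$ and an integer $l\ge2$ such that any $l$ consecutive variables lie in a region and no $l+1$ consecutive ones do.

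Let $i_k$ be the smallest region containing $v_k$. If $i_k\subset i_{k+1}$, a region containing $v_{k+1},\dots,v_{k+l}$ would also contain $v_k$, which is impossible. The reverse inclusion is excluded in the same way. So $(i_k)$ defines a closed walk with $f(k)=k+l$, and $h=l\ge2$. ∎

## References

G. An. A note on the cluster variation method. *Journal of Statistical Physics*, 52:727–734, 1988.

C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM*, 30:479–513, 1983.

E. Domínguez, A. Lage-Castellanos, R. Mulet, and F. Ricci-Tersenghi. Gauge-free cluster variational method by maximal messages and moment matching. *Physical Review E*, 95:043308, 2017.

I. Gohberg, P. Lancaster, and L. Rodman. *Indefinite Linear Algebra and Applications*. Birkhäuser, 2005.

W. H. Gustafson. Global dimension in serial rings. *Journal of Algebra*, 97:14–16, 1985.

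J. K. Johnson, V. Y. Chernyak, and M. Chertkov. Orbit-product representation and correction of Gaussian belief propagation. *International Conference on Machine Learning*, 473–480, 2009.

R. Kikuchi. A theory of cooperative phenomena. *Physical Review*, 81:988–1003, 1951.

R. Mori and T. Tanaka. New generalizations of the Bethe approximation via asymptotic expansion. arXiv:1210.2592, 2012.

R. Mulas and L. Torres. The real eigenvalues of the non-backtracking Laplacian. arXiv:2611.02194, 2026.

O. Peltre. Local max-entropy and free energy principles, belief diffusions and their singularities. arXiv:2310.02946, 2023.

C. M. Ringel. The Gorenstein projective modules for the Nakayama algebras I. *Journal of Algebra*, 385:241–261, 2013.

A. Saade, M. Lelarge, F. Krzakala, and L. Zdeborová. Clustering from sparse pairwise measurements. arXiv:1601.06683, 2016.

D. Shen and Y. Wu. The magnitude for Nakayama algebras. arXiv:2303.06553, 2023.

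H. M. Stark and A. A. Terras. Zeta functions of finite graphs and coverings. *Advances in Mathematics*, 121:124–165, 1996.

Y. Watanabe. Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *Advances in Neural Information Processing Systems*, 2009.

Y. Watanabe and K. Fukumizu. Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605, 2011.

J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51:2282–2312, 2005.
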